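# An Elementary Proof of Asymptotic Optimality for Pairwise Top-κ Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the two procedures of Groves and Branke for selecting the best $\kappa$ alternatives from independent, noisy pairwise comparisons: Pairwise Optimal Computing Budget Allocation (POCBAm) and Pairwise Knowledge Gradient (PKG). We give short proofs that, when started with positive variance estimates and run indefinitely, both almost surely sample every pair infinitely often and settle on an optimal subset. For POCBAm the outcomes may have any non-constant distributions with finite means. For PKG, as in the original statement, they are unbounded with finite variances. Each proof combines one inequality with the fact that long streaks of favourable outcomes must occur. Tied scores, which the original arguments do not cover, are included.

*Keywords:* subset selection, pairwise comparisons, consistency, myopic sampling

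## 1. Introduction

Top-$\kappa$ selection is the task of finding the $\kappa$ best of $K$ alternatives from noisy observations. In settings such as player ranking, each observation compares two alternatives, and a sampling procedure must decide which pair to compare next. A myopic procedure takes the pair that looks most useful at present, and so risks abandoning a pair whose first few outcomes were misleading.

The main theoretical result of Groves and Branke (2019), their Propositions 1 and 2, is that POCBAm and PKG never do this. They argue that the value of sampling a pair tends to zero if that pair is sampled forever, and therefore falls below the value of any abandoned pair. However, these values depend on score estimates that keep moving. When scores approach a tie, the POCBAm value of an abandoned pair can vanish, and the PKG value of a heavily sampled pair need not.

We avoid computing limits of these values. An abandoned pair forces certain score differences to be $O(1/n)$ whenever a pair with $n$ samples is chosen. But $1/n$ is also the scale on which one sample moves the scores, so a streak of suitable outcomes breaks the bound.

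This paper contributes:

1. A proof for POCBAm with non-constant outcomes of finite mean, and a proof for PKG with unbounded outcomes of finite variance. The only limit theorem used is the strong law of large numbers. No prior, likelihood model or distinctness of scores is needed.
2. Two examples showing that the use of noise is unavoidable. POCBAm can fail if constant comparisons are allowed, and PKG can fail on outcome sequences whose sample means and variances all converge correctly.

The original arguments take fewer lines than ours because they omit ties, and the examples show that this omission cannot be repaired using convergence of the estimates alone. When the limiting score estimates are distinct, each of our proofs ends at its first step.

Section 2 sets out the problem and Section 3 reviews earlier work. Section 4 states the procedures and gives the proofs, and Section 5 concludes.

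## 2. Problem Definition

There are alternatives $a_1,\dots,a_K$, forming $P=K(K-1)/2$ pairs, and $1\le\kappa<K$. Comparing $a_i$ with $a_j$ returns an independent copy of a random variable $X_{i,j}$ with finite mean $\mu_{i,j}$. We have $X_{j,i}=-X_{i,j}$ for value-based outcomes and $X_{j,i}=1-X_{i,j}$ for binary outcomes. For a pair $e=\{i,j\}$ with $i<j$, write $X_e=X_{i,j}$ and $\mu_e=\mu_{i,j}$.

We call the comparisons *noisy* if no $X_e$ is almost surely constant. For binary outcomes this means $0<\mu_e<1$. Groves and Branke describe their comparisons as noisy without making this a formal hypothesis. Proposition 3 shows that it cannot be dropped.

The Borda score of $a_i$ is $\sum_{j\ne i}\mu_{i,j}$. A set of $\kappa$ alternatives is *optimal* if it maximises the total Borda score.

At any stage, $n_e$, $m_e$ and $s_e^2$ denote the size, mean and unbiased sample variance of the record of pair $e$. As in the original procedures, a warm-up of $n_0$ samples per pair makes every $s_e$ positive, and it then stays positive. This is automatic for atomless distributions when $n_0\ge2$. Otherwise it is arranged by smoothing, which we represent by finitely many fixed, fictitious outcomes at the start of each record.

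Let $S_i$ be the Borda score computed from the sample means, let $S_{(1)}\ge\dots\ge S_{(K)}$ be these estimates in order, and let $I$ index the top $\kappa$. All ties may be broken by any rule that does not use future outcomes.

Suppose an outcome $X$ of pair $e$ brings its count to $n$. For $p\in e$ and $q\ne p$, the difference $S_p-S_q$ changes by

$$
\pm k\,\frac{X-m_e}{n},\qquad k\in\{1,2\}, \tag{2.1}
$$

where $m_e$ is the previous mean, and the sign and $k$ depend only on $e,p,q$. The scores of alternatives outside $e$ do not change.

A procedure is *asymptotically optimal* if, when it is run without stopping, almost surely every pair is sampled infinitely often and $I$ is optimal from some time on. The first property implies the second, since the score estimates then converge to the true scores and there are only finitely many subsets.

## 3. Related Work

### 3.1. Direct Sampling

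The procedures descend from the subset selection method of Chen et al. (2008) and the knowledge gradient policy analysed by Frazier et al. (2008). Frazier and Powell (2011) give a general sufficient condition for consistency in a Bayesian model, and verify it for versions of both OCBA and the knowledge gradient. Li et al. (2022) prove consistency of three myopic procedures with Gaussian samples by comparing the limiting values of finitely and infinitely sampled alternatives. Goldberger and Rudi (2026a) prove consistency of a threshold-based Bayesian top-$\kappa$ rule.

### 3.2. Pairwise Sampling

Priekule and Meisel (2017) study knowledge gradient policies for pairwise comparisons, and Xiao et al. (2023) develop ranking and selection further in the pairwise setting. Goldberger and Rudi (2026b) prove consistency of a different policy in a latent utility model, again by comparing limiting values.

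The closest work is Groves and Branke (2019). We take from it the procedures, the statements, and the standard plan of deriving a contradiction from a finitely sampled pair, but we use none of its results. We know of no earlier proof for these two procedures that handles ties. Lemma 1 below is a classical observation; compare Williams (1991, Section 10.11).

## 4. Algorithm Details

Throughout, $\Phi$ is the standard normal distribution function. It appears in the sampling rules, but the outcomes need not be Gaussian.

### 4.1. Pairwise Optimal Computing Budget Allocation (POCBAm)

The standard error of $S_p$, and its predicted value after another sample of $e$, are given by

$$
\sigma_p^2=\sum_{h\ni p}\frac{s_h^2}{n_h},\qquad
(\sigma_p^e)^2=\sum_{h\ni p}\frac{s_h^2}{n_h+\mathbf 1\{h=e\}},
$$

where the sums run over pairs containing $p$.

At each step a threshold $c\in[S_{(\kappa+1)},S_{(\kappa)}]$ is computed from the current estimates. Groves and Branke use a weighted average of the endpoints, and the weights play no role here. As in their proof, the same $c$ serves for every candidate pair. With $d_p=|S_p-c|$, POCBAm samples a pair maximising

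$$
AEPCS^e=\prod_{p=1}^K\Phi(d_p/\sigma_p^e).
$$

Dividing by $\prod_p\Phi(d_p/\sigma_p)$ and taking logarithms, we see that it maximises the *gain*

$$
G_e=\sum_{p\in e}\bigl[\log\Phi(d_p/\sigma_p^e)-\log\Phi(d_p/\sigma_p)\bigr]. \tag{4.1.1}
$$

### 4.2. Pairwise Knowledge Gradient (PKG)

PKG measures the transfer of score from $a_j$ to $a_i$ needed to change $I$ by

$$
\delta_{i,j}=\begin{cases}
S_{(\kappa)}-S_i & i,j\notin I,\\
S_j-S_{(\kappa+1)} & i,j\in I,\\
\min\{\tfrac12(S_j-S_i),\ S_{(\kappa)}-S_i,\ S_j-S_{(\kappa+1)}\} & i\notin I,\ j\in I,\\
\infty & i\in I,\ j\notin I.
\end{cases}
$$

It samples a pair $e=\{i,j\}$ maximising

$$
AV_e=\Phi\Bigl(-\frac{(n_e+1)\delta_{i,j}}{s_e}\Bigr)+\Phi\Bigl(-\frac{(n_e+1)\delta_{j,i}}{s_e}\Bigr).
$$

Put

$$
\delta_e=\min\{\delta_{i,j},\delta_{j,i}\},\qquad
x_e=\frac{(n_e+1)\delta_e}{s_e},\qquad
g_e=\min_{p\in e,\ q\ne p}|S_p-S_q|.
$$

In every case $\delta_e$ equals $|S_p-S_q|$ or half of it, for some $p\in e$ and $q\ne p$. Hence

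$$
\tfrac12 g_e\le\delta_e\le S_{(1)}-S_{(K)},\qquad
\Phi(-x_e)\le AV_e\le2\Phi(-x_e). \tag{4.2.1}
$$

In particular $AV_e>0$, so the random sampling that the original procedure prescribes when all values vanish is never used.

### 4.3. Asymptotic Optimality

Call a pair *abandoned* if it is sampled only finitely often. Apply the strong law to each pair's sequence of outcomes. Almost surely, under any sampling rule, the following hold.

- Each $m_e$ converges, with limit $\mu_e$ unless $e$ is abandoned. So the scores are bounded and, for any $b>0$, every sufficiently late sample is of a pair with $|m_e-\mu_e|\le b$.
- Each $\sigma_p$ is bounded, since $s_e^2/n_e$ is at most twice the square of the average absolute value in the record of $e$.
- If $X_e$ has finite variance, then $s_e$ is bounded.

These bounds, and the meaning of "late", may depend on the sample path.

**Lemma 1 (Streaks).** *Designate certain samples as trials, each before its outcome is seen. Suppose that, given the past, each trial succeeds with probability at least a constant $\theta>0$. Then almost surely either there are finitely many trials, or streaks of consecutive successful trials of every length occur arbitrarily late.*

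*Proof.* Split the trials into blocks of length $\ell$, counting trials that never take place as successes. Given the earlier blocks, each block is all successes with probability at least $\theta^\ell$. So the probability that none of $r$ given consecutive blocks is all successes is at most $(1-\theta^\ell)^r$, which tends to $0$. ∎

**Proposition 1.** *POCBAm is asymptotically optimal for noisy comparisons with finite means.*

*Proof.* **Step 1: an abandoned pair forces a near tie.** Since $\Phi$ is positive and concave on $[0,\infty)$, we have $\Phi(\lambda z)\le\lambda\Phi(z)$ for $\lambda\ge1$ and $z\ge0$. Also $1\le(\sigma_p/\sigma_p^e)^2\le1+1/n_e$. So every pair satisfies

$$
G_e\le\log(1+1/n_e)\le 1/n_e .
$$

Suppose $f=\{i,j\}$ is abandoned, and let $p\in f$. After the last sample of $f$, the difference $\sigma_p^2-(\sigma_p^f)^2$ is a positive constant, and both terms are bounded and at least $s_f^2/(n_f+1)$. The arguments $d_p/\sigma_p^f$ and $d_p/\sigma_p$ therefore differ by at least a fixed positive multiple of $d_p$. They also stay in a bounded interval, where the slope of $\log\Phi$ is bounded away from zero. Thus, for some $\varepsilon>0$,

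$$
G_f\ge\varepsilon(d_i+d_j)\ge\varepsilon|S_i-S_j| .
$$

The chosen pair has the largest gain, so

$$
n_e\,|S_i-S_j|\le1/\varepsilon\quad\text{whenever a pair $e$ is chosen at a late step.} \tag{4.3.1}
$$

**Step 2: a streak breaks the tie.** As the comparisons are noisy, there is $b>0$ such that each $X_e$ has positive probability of being above $\mu_e+2b$, and also of being below $\mu_e-2b$.

Take as trials the samples of pairs meeting $\{i,j\}$. A trial succeeds if its outcome deviates from $\mu_e$ by more than $2b$ in the direction that moves $S_i-S_j$ away from zero (upwards, if it is zero). Lemma 1 applies, simultaneously for the finitely many choices of $\{i,j\}$.

At late steps $|m_e-\mu_e|\le b$. By (2.1), a late success that brings a count to $n$ therefore increases $|S_i-S_j|$ by at least $b/n$. Samples that are not trials leave it unchanged. In a late streak of $PL+1$ successes, some pair $e$ is chosen at least $L+1$ times. When it is chosen for the last of these times,

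$$
|S_i-S_j|\ge Lb/n_e .
$$

For large $L$ this contradicts (4.3.1), so there are only finitely many trials.

Thus every pair meeting an abandoned pair is abandoned. Applying this twice shows that all pairs are abandoned, which is impossible. ∎

For PKG the near tie may involve different alternatives at different steps. Unbounded outcomes let us break all such ties at once.

**Proposition 2.** *PKG is asymptotically optimal if every $X_e$ has unbounded support and finite variance.*

*Proof.* **Step 1: an abandoned pair forces a near tie.** Suppose $f$ is abandoned. By (4.2.1), $x_f$ is bounded, and the chosen pair $e$ satisfies

$$
2\Phi(-x_e)\ge AV_e\ge AV_f\ge\Phi(-x_f).
$$

So $x_e$ is bounded over the steps at which $e$ is chosen. Since $n_eg_e\le2s_ex_e$ and $s_e$ is bounded, there is $C<\infty$ with

$$
n_e\,g_e\le C\quad\text{whenever a pair $e$ is chosen.} \tag{4.3.2}
$$

**Step 2: a streak breaks the tie.** Fix an integer $M\ge2$ and take every sample as a trial. For an outcome $X$ bringing the count of $e$ to $n$, put $\xi=|X-\mu_e|$. The trial succeeds if $\xi\ge M$ and

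$$
\xi\notin\bigl(n|D|/6,\ 4n|D|\bigr)
$$

for each of the $2K-2$ current differences $D=S_p-S_q$ with $p\in e$ and $q\ne p$.

Since $X_e$ is unbounded, we can fix in advance $2K$ intervals $[u_r,2u_r]$, with $u_1\ge M$ and $u_{r+1}\ge48u_r$, each containing $\xi$ with positive probability. An excluded interval meets at most one of them, so one of them always consists entirely of successful values. Hence Lemma 1 applies, for every $M$.

At a late success, $|m_e-\mu_e|\le1\le\xi/2$. By (2.1), each $D$ above changes by an amount $y$ with $\xi/2\le n|y|\le3\xi$. So either $|y|\le|D|/2$ or $|y|\ge2|D|$, and in both cases

$$
|D+y|\ge\tfrac12\max\{|D|,|y|\}.
$$

A late success therefore leaves its own pair with $n_eg_e\ge M/4$, and at worst halves the distance between any two scores.

In a late streak of $P+1$ successes, some pair $e$ is chosen twice, with at most $P-1$ samples in between, all of other pairs. At the second choice, $n_eg_e\ge M/2^{P+1}$. For large $M$ this contradicts (4.3.2). ∎

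If the limiting score estimates are distinct, then (4.3.1) and (4.3.2) are already impossible, because the count of the chosen pair tends to infinity. Step 2 is needed only for ties. The next example shows that some use of noise is necessary for POCBAm, and the Appendix does the same for PKG.

**Proposition 3.** *If constant comparisons are allowed, POCBAm need not be asymptotically optimal, even with add-one smoothing and a unique optimal subset.*

*Proof.* Take $K=4$, $\kappa=2$ and outcomes in $\{-1,0,1\}$, and start each record with one copy of each value. Let $X_{3,4}=1$, and let $X_{p,q}=0$ for $p\le2<q$. Let $X_{1,2}$ equal $0$ with probability $1/4$, and have mean $1/2$ in one instance and $-1/2$ in another. The unique optimal sets are $\{1,3\}$ and $\{2,3\}$ respectively.

With probability $4^{-n_0}$, all warm-up outcomes of $\{1,2\}$ are zero. Until that pair is sampled again, $S_1=S_2=c=0$ and $S_3=-S_4>0$, so $G_{\{1,2\}}=0<G_{\{3,4\}}$. It is therefore never sampled again. On this event the two instances produce the same observations, so the procedure cannot almost surely settle on the optimal set in both. ∎

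## 5. Conclusion and Future Work

We have shown that POCBAm with noisy outcomes of finite mean, and PKG with unbounded outcomes of finite variance, are asymptotically optimal for the same reason. To abandon a pair, either procedure must hold a score difference within a bounded number of sampling steps of zero, and the noise does not permit this.

The proofs give no useful rate of convergence, since the streaks they use may be very rare. It would be of interest to find such a rate, and to analyse a variant of POCBAm that recomputes its threshold for each candidate pair.

## Appendix

We show that Proposition 2 does not follow from convergence of sample means and variances alone. This example is not used in the proofs.

Take $K=4$, $\kappa=1$, $n_0=2$, and Gaussian outcomes of variance one. Let $\mu_{1,2}=0$, $\mu_{3,4}=100$, and $\mu_{p,q}=10$ for $p\le2<q$. The true scores are $20,20,80,-120$, so $a_3$ is best.

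Give the pair $\{3,4\}$ the outcomes $1,-1,101,99,101,99,\dots$. Give each of the other five pairs the alternating outcomes $\mu_e+1,\mu_e-1,\dots$. Along all six sequences, the sample mean and variance converge to their true values.

Suppose $\{3,4\}$ has not been sampled since the warm-up. The other five pairs satisfy $0\le m_e-\mu_e\le1/n_e$ and $s_e\ge1$. Hence $S_1\ge20$, $S_2\ge19$ and $S_3,S_4\le-20$, which gives

$$
x_{\{3,4\}}\ge 3\cdot40/\sqrt2>80 .
$$

Let $e$ be a least sampled pair among the other five. Then $\delta_e\le|S_1-S_2|\le4/n_e$, so $x_e\le4(n_e+1)/n_e\le6$. By (4.2.1),

$$
AV_e\ge\Phi(-6)>2\Phi(-80)\ge AV_{\{3,4\}} .
$$

By induction, PKG never samples $\{3,4\}$ again and never selects $a_3$. Any proof of Proposition 2 must show that paths of this kind have probability zero, which is what Step 2 does.
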